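# Subset Selection for Gaussian Free Fields Beyond Supermodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many variables of a Gaussian free field an efficient algorithm must observe in order to predict the field as well as the best $k$ variables do. Supermodularity of the error shows that $b$ greedy observations achieve a fraction $1-e^{-b/k}$ of the optimal variance reduction, and that a prescribed error can be met with logarithmically many times the optimal number of observations. We first show that $4k$ greedy observations always match the best $k$, and that $(\pi^2/4-o(1))k$ can be necessary. We then give a deterministic polynomial time algorithm which achieves the fraction $1-(1-b/2k)^2$ for every $b\le 2k$. It is a $2$-approximation for meeting a prescribed error and a $3/4$-approximation for variance reduction, and the greedy algorithm attains neither ratio. The guarantees hold on arbitrary graphs and do not depend on the condition number.

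## 1 Introduction

In subset selection one observes a few variables of a Gaussian Markov random field (Gaussian MRF) and predicts the others, with the aim of making the total squared error small. Mahalanabis and Štefankovič (2012) proved that for a Gaussian free field (GFF) this error is supermodular. The problem therefore inherits the guarantees of maximum coverage and set cover, namely $1-1/e$ and a logarithm. Our aim is to find out whether it also inherits their difficulty. It does not: the gap to the optimum, which supermodularity shrinks only geometrically, can be closed completely by doubling the budget. We fix notation and state the question before listing our results and comparing them with earlier work.

### 1.1 Notations

For a matrix $M$, we write $M[V,V']$ for a submatrix, $M[i,:]$ for a row and $M[:,i]$ for a column. The symbol $\preceq$ denotes the positive semidefinite order, while $\le$ between vectors or matrices is entrywise. The norm $\|\cdot\|$ is the Euclidean norm or the operator norm. A set $S\subseteq\{1,\dots,n\}$ has complement $\overline S$ and indicator vector $\mathbf 1_S$. Inputs are rational, and running times are measured in their bit length.

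### 1.2 Definitions and Problem Statement

Let $\mathbf X=(X_1,\dots,X_n)$ be a centered Gaussian vector with positive definite precision matrix $\Lambda$ and covariance matrix $\Sigma=\Lambda^{-1}$. The field is *attractive* if the off-diagonal entries of $\Lambda$ are non-positive.

A GFF is the special case in which $\Lambda$ is the Laplacian of a connected weighted graph with the row and column of one node deleted. That node is pinned to $0$, and we count it neither as a variable nor as an observation. Every attractive field with strictly diagonally dominant $\Lambda$ is a GFF. Our guarantees hold for all attractive fields, and our negative results hold already for GFFs.

The conditional covariance matrix given $\mathbf X_S$ is
$$G_S=\Sigma-\Sigma[:,S]\,\Sigma[S,S]^{-1}\,\Sigma[S,:],$$
which equals $\Lambda[\overline S,\overline S]^{-1}$ padded with zeros. The error and the *variance reduction* are
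$$\mathrm{err}(S)=\tfrac1n\operatorname{Tr}G_S,\qquad F(S)=\operatorname{Tr}(\Sigma-G_S).$$
We write $F_k^*=\max_{|S|\le k}F(S)$. The *cover version* of the problem asks, given $\alpha$, for a smallest $S$ with $\mathrm{err}(S)\le\alpha$.

We use the following known facts.

**Lemma 1.** *Let $\mathbf X$ be attractive, with correlation matrix $K$.*

*(a) We have $\Sigma\ge0$, and all marginal and conditional distributions of $\mathbf X$ are attractive.*

*(b) The regression coefficients $\Sigma[S,S]^{-1}\Sigma[S,i]$ are non-negative.*

*(c) For all $i,j,s$ we have $K[i,j]\ge K[i,s]K[s,j]$.*

*(d) For each $i$, the function $S\mapsto G_S[i,i]$ is non-increasing and supermodular.*

Part (a) is standard M-matrix theory (Berman and Plemmons, 1994). Part (b) follows by applying (a) to the marginal on $S\cup\{i\}$, and (c) restates $G_{\{s\}}\ge0$. For (d), see Mahalanabis and Štefankovič (2012) in the case of GFFs, and Section 5.1 of Kelner et al. (2020) in general.

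The *gain* of a variable is the increase in $F$ caused by observing it. The greedy algorithm repeatedly observes a variable of largest gain. By Lemma 1(d) and Nemhauser et al. (1978), its first $b$ choices $S_b$ satisfy
$$F(S_b)\ge(1-e^{-b/k})F_k^*. \tag{1}$$
The factor in (1) is less than $1$ for every $b$. For general monotone submodular objectives, neither the ratio $1-1/e$ at $b=k$ nor a logarithmic ratio for the cover version can be improved, under standard complexity assumptions (Feige, 1998).

**Question 2.** *Is there a constant $c$ and a polynomial time algorithm which, for every GFF and every $k$, finds a set $S$ with $|S|\le ck$ and $\mathrm{err}(S)\le\min_{|O|\le k}\mathrm{err}(O)$? Can the ratio $1-1/e$ be improved without exceeding the budget?*

### 1.3 Summary of Contributions

Both answers are yes. In order of appearance, our results are as follows.

- Unless P = NP, neither constant can be made arbitrarily close to $1$ (Section 2, Theorem 3).
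- The greedy algorithm achieves $c=4$, so it is a $4$-approximation for the cover version (Section 2, Theorem 4).
- The greedy algorithm achieves no $c<\pi^2/4\approx2.467$. With budget $k$ it guarantees no fraction of $F_k^*$ above $\sin^21\approx0.708$ (Section 2, Theorem 5).
- Our main result is an algorithm which replaces the factor in (1) by $1-(1-b/2k)^2$. It achieves $c=2$, and the fraction $3/4$ with budget $k$ (Section 3, Theorem 9 and Corollary 10).

We do not determine the best possible constants, either for the greedy algorithm or for polynomial time algorithms.

### 1.4 Related Work

We begin with earlier guarantees for the same objective. Using Wolsey (1982), Mahalanabis and Štefankovič (2012) bound the greedy ratio for the cover version by $O(\log(nR/r))$, where $R/r$ is the ratio of the extreme edge resistances. Supermodularity was also established in active learning (Ma et al., 2013), leader selection (Clark et al., 2014) and matrix theory (Friedland and Gaubert, 2013). It underlies the algorithms of Li et al. (2019) for group centrality and of Fornace and Lindsey (2024) for Nyström approximation of inverse Laplacians. As far as we know, bounds of type (1) and logarithmic cover ratios are the best previously available. Amsel et al. (2026) and Colbrook (2026) give recent accounts.

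Other results enlarge the budget in exchange for a multiplicative bound on the error. For any covariance matrix, Guruswami and Sinop (2012) find $b\ge k$ variables whose error is at most $(b+1)/(b+1-k)$ times that of the best $k$ linear measurements. Yalamanchili and Bhaskara (2026) apply this to effective resistances. The factor always exceeds $1$, so it gives no ratio for the cover version or for $F$. In sparse regression one can approach the optimum with a budget proportional to a restricted condition number (Axiotis and Sviridenko, 2020), but that number is unbounded for GFFs, even on paths. Kelner et al. (2020) avoid condition numbers when using greedy selection to learn a neighbourhood in an attractive field. Their bounds retain a logarithm of the minimum edge strength.

Several of our tools are borrowed. The leverages in Section 3 are ridge leverage scores (Alaoui and Mahoney, 2015). They are the marginals of a determinantal process whose expected error equals the error of noisy observations (Dereziński et al., 2020). For a GFF, this process consists of the roots of a random spanning forest (Avena and Gaudillière, 2018). We fit the marginals as in Singh and Vishnoi (2014), adapt pipage rounding (Ageev and Sviridenko, 2004), and use the round-or-cut scheme of Carr et al. (2000).

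Our upper bound on $F$ resembles the perspective cuts of Frangioni and Gentile (2006), which split off a diagonal part of a quadratic form. We split off a posterior covariance matrix instead, and discard its off-diagonal entries because they are non-negative. The extra term in our potential for the greedy algorithm is a weighted form of the maximum diversity of a similarity matrix (Leinster and Meckes, 2016).

## 2 Hardness and the Greedy Algorithm

Some loss is unavoidable. The following is a gap version of the reduction of Mahalanabis and Štefankovič (2012).

**Theorem 3.** *There is an $\varepsilon>0$ such that, unless P = NP, no polynomial time algorithm finds, for every GFF and every $k$, a set $S$ with $|S|\le(1+\varepsilon)k$ and $F(S)\ge(1-\varepsilon)F_k^*$.*

**Proof of Theorem 3:** For some $c>0$ it is NP-hard to distinguish cubic graphs with a vertex cover of size $k$ from those with none of size at most $(1+c)k$ (Chlebík and Chlebíková, 2006). We may assume $n/2\le k\le n$. Let $\Lambda$ be $4I$ minus the adjacency matrix. If $\overline S$ spans $e$ edges, the Neumann series gives
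$$\operatorname{Tr}G_S\ge(n-|S|)/4+e/32,$$
with equality when $e=0$.

Put $\tau=\operatorname{Tr}\Sigma-(n-k)/4$. Since $\Lambda\succeq I$, we have $\tau\le n\le2k$. In the first case $F_k^*\ge\tau$. In the second case, every $S$ with $|S|\le(1+\varepsilon)k$ has $e\ge(c-\varepsilon)k$, and so $F(S)\le\tau+\varepsilon k/4-(c-\varepsilon)k/32$. For $\varepsilon=c/100$ this is less than $(1-\varepsilon)\tau$. ∎

We measure the budget version by $F$. Mahalanabis and Štefankovič (2012) state their greedy guarantee as a ratio $1/(1-1/e)$ for $\mathrm{err}$ itself. Supermodularity gives only (1), however, and the stronger statement fails.

**Example 1.** Join a center to the pinned node by resistance $2$, and to three hubs by resistance $1$ each. Attach $N$ leaves to each hub by resistance $1/N$. The center has gain $6N+O(1)$, while a hub or a leaf has gain $17N/3+O(1)$. With budget $3$ and large $N$, the greedy algorithm takes the center and leaves one branch unobserved, so $\operatorname{Tr}G_S\ge N$. The three hubs give $\operatorname{Tr}G_S\le4$.

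The two main results of this section bound the time at which the greedy algorithm overtakes the optimum.

**Theorem 4.** *For an attractive field, let $S_T$ consist of the first $T$ greedy choices, and let $\gamma_T$ be the gain of the last one. Then*
$$F_k^*\le F(S_T)+(4k-T)\,\gamma_T/2.$$
*In particular, the greedy algorithm reaches $F_k^*$ within $\min\{4k,n\}$ steps, and it is a $4$-approximation for the cover version.*

**Theorem 5.** *Let $0<\beta<\pi^2/4$ and $\varepsilon>0$. For all large $k$ there is a GFF on which*
$$F(S_{\lfloor\beta k\rfloor})\le\big(\sin^2\sqrt\beta+\varepsilon\big)F_k^*.$$

We prove Theorem 5 at the end of the section. For Theorem 4, the idea is that a greedy choice must either explain variance which the optimal set misses, or make the members of that set less correlated. The latter can happen only $O(k)$ times. We track both effects with a single capacity.

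**Definition 6.** Let $\mathbf u=(\mathbf u_x)_{x\in A}$ be vectors of a common dimension, indexed by a set $A$ of variables. Their *energy* and *capacity* are
$$\mathcal E_A(\mathbf u)=\sum_{x,y\in A}\big(K[A,A]^{-1}\big)[x,y]\,\langle\mathbf u_x,\mathbf u_y\rangle,$$
$$\mathrm{cap}_A(\mathbf u)=\max_{\mathbf m\ge0}\Big\{2\sum_{x\in A}\langle\mathbf m_x,\mathbf u_x\rangle-\sum_{x,y\in A}K[x,y]\langle\mathbf m_x,\mathbf m_y\rangle\Big\}. \tag{2}$$

Both quantities are sums over the coordinates of the vectors. Without the constraint $\mathbf m\ge0$, the maximum in (2) would be the energy. Hence $\mathrm{cap}_A(\mathbf u)\le\mathcal E_A(\mathbf v)$ whenever $\mathbf v\ge\mathbf u$. If $\mathbf m$ attains (2), the optimality conditions show that $\mathbf v=K[A,A]\mathbf m$ satisfies $\mathbf v\ge\mathbf u$ and gives equality. Thus
$$\mathrm{cap}_A(\mathbf u)=\min_{\mathbf v\ge\mathbf u}\mathcal E_A(\mathbf v). \tag{3}$$

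Put $\mathbf g_x=\Sigma[:,x]/\sqrt{\Sigma[x,x]}$. The gain of $x$ is $\Gamma_x=\|\mathbf g_x\|^2$. Moreover,
$$F(A)=\mathcal E_A(\mathbf g)=\mathrm{cap}_A(\mathbf g),$$
because the unconstrained maximizer in (2) is non-negative by Lemma 1(b).

Call $x$ *heavy* if $\Gamma_x>2$. For a set $A$ of heavy variables, define
$$\omega_x=\sqrt{\frac{\Gamma_x}{\Gamma_x-1}},\qquad\mathbf u_x=(\mathbf g_x,\omega_x),\qquad P(A)=\mathrm{cap}_A(\mathbf u)=F(A)+\mathrm{cap}_A(\omega).$$

**Lemma 7.** *Let $s$ be a variable of largest gain $\gamma\ge2$, and let primes denote quantities in the field conditioned on $X_s$. Let $H$ be a set of heavy variables, and let $A$ consist of the members of $H\setminus\{s\}$ that remain heavy after conditioning. Then*
$$P(H)\le P'(A)+\gamma-1+4\,|H\setminus A|.$$

We postpone the proof and first deduce the theorem.

**Proof of Theorem 4:** Scale the field so that $\gamma_T=2$. By Lemma 1(d), gains only decrease over time, so the greedy gains satisfy $\gamma_t\ge2$ for $t\le T$. Let $O$ attain $F_k^*$, and let $H_t$ be the set of its unobserved members that are heavy after $t$ steps. Then $H_0\supseteq H_1\supseteq\dots\supseteq H_T=\emptyset$.

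Each conditioned field is attractive, so we may sum Lemma 7 over the $T$ steps. This gives $P(H_0)\le F(S_T)-T+4|H_0|$. By submodularity of $F$,
$$F(O)\le F(H_0)+2|O\setminus H_0|\le P(H_0)+2|O\setminus H_0|\le F(S_T)-T+4k. \qquad∎$$

The proof of Lemma 7 needs a quantitative form of diminishing returns.

**Lemma 8.** *Let $s$ have the largest gain $\gamma$, let $x$ be any variable, and let $0\le\alpha\le K[x,s]$ with $\alpha<1$. Then*
$$\Gamma_x(\alpha):=\frac{\|\mathbf g_x-\alpha\mathbf g_s\|^2}{1-\alpha^2}\le(1-\alpha^2)\,\Gamma_x.$$
*Consequently, if $x$ is heavy and $\Gamma_x(\alpha)\ge2$, then*
$$\omega_x^2\le\alpha^2+(1-\alpha^2)\frac{\Gamma_x(\alpha)}{\Gamma_x(\alpha)-1}. \tag{4}$$

**Proof of Lemma 8:** By Lemma 1(a) and (c), both $\mathbf g_x-\alpha\mathbf g_s$ and $\mathbf g_s-\alpha\mathbf g_x$ are non-negative vectors. Their inner product is therefore non-negative, that is,
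$$(1+\alpha^2)\langle\mathbf g_x,\mathbf g_s\rangle\ge\alpha(\Gamma_x+\gamma).$$
Substituting this into the definition of $\Gamma_x(\alpha)$, and then using $\gamma\ge\Gamma_x$, gives
$$\Gamma_x(\alpha)\le\frac{\Gamma_x-\alpha^2\gamma}{1+\alpha^2}\le(1-\alpha^2)\Gamma_x.$$
Hence $\Gamma_x(\alpha)-1\le(1-\alpha^2)(\Gamma_x-1)$, which rearranges to (4). ∎

**Proof of Lemma 7:** Write $a_x=K[x,s]$ and $\bar a_x=\sqrt{1-a_x^2}$. Conditioning on $X_s$ subtracts $\mathbf g_s\mathbf g_s^\top$ from $\Sigma$. So for $x,y\ne s$,
$$\mathbf g_x=\bar a_x\mathbf g'_x+a_x\mathbf g_s,\qquad K[x,y]=\bar a_x\bar a_yK'[x,y]+a_xa_y,\qquad\Gamma'_x=\Gamma_x(a_x). \tag{5}$$
Define
$$\mathbf u_*=\big((1-1/\gamma)\,\mathbf g_s,\ \sqrt{1-1/\gamma}\,\big).$$
For $x\in H$ we have $\omega_x\sqrt{1-1/\gamma}\ge1\ge\langle\mathbf g_s,\mathbf g_x\rangle/\gamma$, because $\Gamma_x\le\gamma$. Therefore
$$\|\mathbf u_*\|^2=\gamma-1,\qquad\langle\mathbf u_*,\mathbf u_x\rangle\ge\langle\mathbf g_s,\mathbf g_x\rangle. \tag{6}$$

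Let $B=A\cup\{s\}$, and let $\tilde{\mathbf u}$ equal $\mathbf u$ on $A$ and $\mathbf u_*$ at $s$. The lemma follows from the two inequalities
$$\mathrm{cap}_B(\tilde{\mathbf u})\le P'(A)+\gamma-1, \tag{7}$$
$$P(H)\le\mathrm{cap}_B(\tilde{\mathbf u})+4|H\setminus A|. \tag{8}$$

*Proof of (7).* Let $N=K[B,B]^{-1}$. Its off-diagonal entries are non-positive by Lemma 1(a). The vector $\mathbf a=(a_x)_{x\in B}$ is a column of $K[B,B]$, so $N\mathbf a=\mathbf 1_{\{s\}}$. Also, the inverse of $N[A,A]$ is the Schur complement with entries $\bar a_x\bar a_yK'[x,y]$. Since $\bar a_s=0$, it follows that for every family $\mathbf v'$ on $A$ and every vector $\mathbf c$,
$$\mathcal E_B\big((\bar a_x\mathbf v'_x+a_x\mathbf c)_{x\in B}\big)=\mathcal E'_A(\mathbf v')+\|\mathbf c\|^2. \tag{9}$$

By (3), choose $w'\ge\omega'$ with $\mathcal E'_A(w')=\mathrm{cap}'_A(\omega')$. Define two families on $B$ by
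$$\mathbf z_x=(\mathbf g_x,\ \bar a_xw'_x,\ a_x),\qquad\mathbf v_x=\Big(\mathbf g_x,\ \sqrt{\bar a_x^2w_x'^2+a_x^2}\,\Big)\qquad(x\in A),$$
together with $\mathbf z_s=(\mathbf g_s,0,1)$ and $\mathbf v_s=\mathbf u_*$. By (5) and (9), $\mathcal E_B(\mathbf z)=P'(A)+\gamma+1$. By (4) with $\alpha=a_x$, we have $\mathbf v\ge\tilde{\mathbf u}$.

We compare the two energies through $\Delta_{xy}=\langle\mathbf z_x,\mathbf z_y\rangle-\langle\mathbf v_x,\mathbf v_y\rangle$. For $x,y\in A$ we have $\Delta_{xx}=0$, and $\Delta_{xy}\le0$ by the Cauchy–Schwarz inequality. By (6), $\Delta_{ss}=2$ and $\Delta_{sx}\le a_x$. The signs of the entries of $N$ now give
$$\mathcal E_B(\mathbf z)-\mathcal E_B(\mathbf v)=\sum_{x,y\in B}N[x,y]\Delta_{xy}\ge2N[s,s]+2\sum_{x\in A}N[s,x]a_x=2(N\mathbf a)_s=2.$$
Together with (3), this proves (7).

*Proof of (8).* For each $x\in H\setminus A$, choose $\alpha_x\in[0,a_x]$ with $\alpha_x<1$ and $\Gamma_x(\alpha_x)=2$. This is possible by continuity. Indeed $\Gamma_x(0)>2$, while $\Gamma_x(a_x)\le2$ if $x\ne s$, and $\Gamma_s(\alpha)\to0$ as $\alpha\to1$. By (6) and then (4),
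$$\|\mathbf u_x-\alpha_x\mathbf u_*\|^2\le\|\mathbf g_x-\alpha_x\mathbf g_s\|^2+\omega_x^2-\alpha_x^2\le4(1-\alpha_x^2). \tag{10}$$

Let $\mathbf m$ attain the maximum defining $P(H)$. Define $\tilde{\mathbf m}$ on $B$ by keeping $\mathbf m$ on $A$ and setting $\tilde{\mathbf m}_s=\sum_{x\in H\setminus A}\alpha_x\mathbf m_x$. For $x\in H\setminus A$, Lemma 1(c) gives $K[x,y]\ge\alpha_xK[s,y]$ when $y\in A$, and $K[x,y]\ge\alpha_x\alpha_y$ when $y\in H\setminus A$. All the inner products $\langle\mathbf m_x,\mathbf m_y\rangle$ are non-negative, so
$$\sum_{x,y\in H}K[x,y]\langle\mathbf m_x,\mathbf m_y\rangle\ge\sum_{x,y\in B}K[x,y]\langle\tilde{\mathbf m}_x,\tilde{\mathbf m}_y\rangle+\sum_{x\in H\setminus A}(1-\alpha_x^2)\|\mathbf m_x\|^2.$$
Consequently,
$$P(H)\le\mathrm{cap}_B(\tilde{\mathbf u})+\sum_{x\in H\setminus A}\Big(2\langle\mathbf m_x,\mathbf u_x-\alpha_x\mathbf u_*\rangle-(1-\alpha_x^2)\|\mathbf m_x\|^2\Big).$$
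Each summand is at most $4$ by (10). ∎

It remains to construct the fields on which the greedy algorithm is slow.

**Proof of Theorem 5:** We first treat the prediction of a single linear combination $Y$ of the variables, and then convert the example into a GFF with objective $F$.

Put $\Theta=\sqrt\beta$ and $T=\lfloor\beta k\rfloor$. For $x\in[0,\beta]$, let $\phi=\phi(x)=\Theta-x/\Theta$ and
$$B(x)=\frac{\tan\phi}{\tan\phi+\Theta-\phi},\qquad M(x)=\frac{\Theta}{\tan\phi+\Theta-\phi}.$$
Then $0<B\le1$ on $[0,\beta)$, $dM/dx=B^2$ and $M(\beta)=1$. Define
$$B_t=B\Big(\frac{t-1}k\Big),\qquad M_t=1-\frac1k\sum_{j=t}^TB_j^2,\qquad\sigma_t=\sqrt{M_{t+1}/M_t},$$
$$h_1=1,\qquad h_{t+1}=h_t\Big(1-\frac{B_t}{k\sqrt{M_tM_{t+1}}}\Big).$$
Note that $B/M=\tan\phi/\Theta$. As $k\to\infty$, Riemann sums give, uniformly in $t$ and with $x=(t-1)/k$,
$$M_t=M(x)+o(1),\qquad h_t=\frac{\cos\Theta}{\cos\phi(x)}+o(1). \tag{11}$$
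For large $k$, then, $M_t$ and $h_t$ are positive, $\sigma_t>1$, and $h_t$ is strictly decreasing.

Take a set $O$ of $k$ variables, and further variables $s_1,\dots,s_T$. The precision matrix has unit diagonal, entries $-B_t/k$ between $s_t$ and each member of $O$, and zeros elsewhere. It is positive definite because $M_1>0$. Let
$$Y=h_{T+1}\sum_{o\in O}X_o+\sum_{t=1}^T\nu_tX_{s_t},\qquad\nu_t=(\sigma_t-B_t)h_t>0.$$

Condition on $s_1,\dots,s_{t-1}$, where $t\le T$, and let $\bar X$ be the average of $\mathbf X_O$. The covariance matrix of $\mathbf X_O$ is now $I+(1/M_t-1)\mathbf 1\mathbf 1^\top/k$. For $j\ge t$, the variable $X_{s_j}$ is $B_j\bar X$ plus an independent standard normal. The definitions give $M_jh_j-M_{j+1}h_{j+1}=B_j\nu_j/k$. Hence, for $o\in O$ and $j\ge t$,
$$\mathrm{Cov}(Y,X_o)=\frac1{M_t}\Big(h_{T+1}+\frac1k\sum_{l\ge t}B_l\nu_l\Big)=h_t,\qquad\mathrm{Var}(X_o)>1,$$
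$$\mathrm{Cov}(Y,X_{s_j})=\sigma_jh_j+B_j(h_t-h_j),\qquad\mathrm{Var}(X_{s_j})=1+\frac{B_j^2}{kM_t}\ge\sigma_j^2.$$
The last inequality is an equality for $j=t$, and the last covariance is less than $\sigma_jh_t$ for $j>t$. So observing $s_t$ reduces the variance of $Y$ by $h_t^2$, and every other choice reduces it by strictly less.

Greedy selection for $Y$ therefore picks $s_1,\dots,s_T$. By (11), its total reduction is
$$\sum_{t\le T}h_t^2=k\big(\Theta\sin\Theta\cos\Theta+o(1)\big).$$
Observing $O$ instead gives at least $\mathrm{Cov}(Y,\bar X)^2/\mathrm{Var}(\bar X)=kM_1=k(\Theta\cot\Theta+o(1))$. The ratio is at most $\sin^2\Theta+o(1)$.

We convert the example in three steps.

1. Add a variable $Z$ with diagonal precision entry $1$, and with off-diagonal entries equal to $-\delta$ times the coefficients of $Y$. Then $Z$ is $\delta Y$ plus independent noise, and the law of the old variables tends to the original law as $\delta\to0$. Fix $\delta$ so small that the field is well defined, the strict comparisons above hold for predicting $Z$, and the ratio is at most $\sin^2\Theta+\varepsilon/2$.

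2. Divide each variable by the corresponding entry of $\psi=\Lambda^{-1}\mathbf 1>0$, where $\Lambda$ is the current precision matrix. The new precision matrix has row sums $\psi_i>0$, so it defines a GFF. All variance reductions for $Z$ change by the same factor.

3. Attach $N$ leaves to $Z$ by edges of resistance $r$, and marginalize out $Z$. The result is again a GFF, by the star–mesh transformation.

For each set $S$ of old variables, $F(S)/N$ tends to the variance reduction for $Z$ as $N\to\infty$. The gain of a leaf, divided by $N$, is at most $\mathrm{Var}(Z)^2/r+o(1)$. Taking first $r$ and then $N$ large, we obtain a GFF on which the greedy algorithm picks $s_1,\dots,s_T$ and has the stated ratio. ∎

## 3 Selection via Noisy Observations

In this section we prove our main result.

**Theorem 9.** *There is a deterministic polynomial time algorithm which, given an attractive field and integers $1\le k\le n$ and $1\le b\le2k$, outputs a set $S$ with $|S|\le b$ and*
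$$F(S)\ge\Big(1-\Big(1-\frac b{2k}\Big)^2\Big)F_k^*.$$

**Corollary 10.** *For attractive fields, and in particular for GFFs, variance reduction has a polynomial time $3/4$-approximation, and the cover version has a polynomial time $2$-approximation.*

The first claim is the case $b=k$. For the second, test the empty set, then run the algorithm with $b=2k$ for $k=1,2,\dots$, and return the first set with $\mathrm{err}(S)\le\alpha$.

The algorithm allows every variable to be observed with noise, and charges for the observations by their effective dimension.

**Definition 11.** A *design* is a vector $\mathbf q\in[0,\infty]^n$. It observes each $X_i$ with independent Gaussian noise of variance $1/q_i$. Let $Q=\mathrm{diag}(\mathbf q)$ and $J=\{i:q_i=\infty\}$. The posterior covariance $G_{\mathbf q}$ is $(\Lambda+Q)[\overline J,\overline J]^{-1}$ padded with zeros. The *leverage* of $i$ is $y_i(\mathbf q)=q_iG_{\mathbf q}[i,i]$ for $i\notin J$, and $1$ for $i\in J$. The value and the *dimension* of the design are
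$$F(\mathbf q)=\operatorname{Tr}(\Sigma-G_{\mathbf q}),\qquad d(\mathbf q)=\sum_iy_i(\mathbf q)=n-\operatorname{Tr}(\Lambda G_{\mathbf q}). \tag{12}$$

A set $S$ corresponds to a design in $\{0,\infty\}^n$ of dimension $|S|$. Let $G^0$ and $G^\infty$ be the posterior covariances obtained by changing $q_i$ to $0$ and to $\infty$, and let $\sigma=G^0[i,i]$. The Sherman–Morrison formula gives
$$y_i=\frac{q_i\sigma}{1+q_i\sigma},\qquad G_{\mathbf q}=(1-y_i)G^0+y_iG^\infty,\qquad G^0-G^\infty=\frac{G^0[:,i]\,G^0[i,:]}{\sigma}. \tag{13}$$
Here $1/\Lambda[i,i]\le\sigma\le\Sigma[i,i]$. By (12) and (13), both $F$ and $d$ are strictly increasing in $q_i$, with positive derivatives at finite $q_i$.

From now on, let
$$\beta=b/k\in(0,2],\qquad\theta=\beta-\beta^2/4,$$
so that $\theta$ is the factor in Theorem 9. The proof uses three lemmas. The first attaches to each design an affine upper bound on $F$.

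**Lemma 12.** *For every rational $\mathbf q\in(0,\infty)^n$, one can compute in polynomial time a function $U_{\mathbf q}(\mathbf x)=c_0+\sum_ic_ix_i$ with positive coefficients such that:*

*(a) $F(O)\le U_{\mathbf q}(\mathbf 1_O)$ for every set $O$;*

*(b) $F(\mathbf q)\ge\theta\,U_{\mathbf q}\big(\mathbf y(\mathbf q)/\beta\big)$;*

*(c) $c_i\le C\,(1-y_i(\mathbf q))$ for $1\le i\le n$, where $C=16(\operatorname{Tr}\Lambda)^2(\operatorname{Tr}\Sigma)^3$.*

The second shows that a design of dimension $b$ is never better than the best $b$ exact observations.

**Lemma 13.** *Given a rational $\mathbf q\in(0,\infty)^n$ with $d(\mathbf q)\le b+\eta$, where $0\le\eta<1$, one can find in polynomial time a set $S$ with $|S|\le b$ and $F(S)\ge F(\mathbf q)-\eta\operatorname{Tr}\Sigma$.*

The third lets us prescribe the leverages.

**Lemma 14.** *Given rational $\mathbf p\in[0,1]^n$ and $0<\delta<1$, one can find a rational $\mathbf q\in(0,\infty)^n$ with $|y_i(\mathbf q)-p_i|\le\delta$ for all $i$, in time polynomial in the input length and $\log(1/\delta)$.*

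The lemmas are proved in the subsections below. They combine as follows. Given a fractional set $\mathbf x$ of size $k$, we build a design with leverages $\beta\mathbf x$. Either this design is good enough to round, or $U_{\mathbf q}$ separates $\mathbf x$ from the optimal set.

**Proof of Theorem 9:** Let $\mathcal P=\{\mathbf x\in[0,1]^n:\sum_ix_i\le k\}$, and let $\delta<1/n$ be a tolerance chosen below. For $\mathbf x\in\mathcal P$, let $\mathbf q(\mathbf x)$ be the design given by Lemma 14 for $p_i=\min\{\beta x_i,1\}$. Then $d(\mathbf q(\mathbf x))\le b+n\delta$.

For this design, $(x_i-y_i/\beta)c_i\le Cn\delta$ for every $i$. Indeed, if $\beta x_i\le1$, then $x_i-y_i/\beta\le\delta/\beta\le n\delta$ and $c_i\le C$. Otherwise $y_i\ge1-\delta$, so $c_i\le C\delta$ by Lemma 12(c). Lemma 12(b) therefore gives
$$F(\mathbf q(\mathbf x))\ge\theta\,U_{\mathbf q(\mathbf x)}(\mathbf x)-Cn^2\delta. \tag{14}$$

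Let $O$ attain $F_k^*$, and put $\mathcal P'=(1-\delta)\mathbf 1_O+\delta\mathcal P$. This subset of $\mathcal P$ has volume at least $\delta^n/n!$. By Lemma 12(a) and the positivity of the coefficients, every function $U_{\mathbf q}$ is at least $(1-\delta)F_k^*$ on $\mathcal P'$.

Run the central-cut ellipsoid method (Grötschel et al., 1988) from a ball containing $[0,1]^n$. At a center outside $\mathcal P$, cut with a violated constraint. At a center $\mathbf x\in\mathcal P$, record $\mathbf q(\mathbf x)$ and keep the half-space
$$\{\mathbf x':U_{\mathbf q(\mathbf x)}(\mathbf x')\ge U_{\mathbf q(\mathbf x)}(\mathbf x)\}.$$
Stop when the volume falls below $\delta^n/n!$, which takes $\mathrm{poly}(n,\log(1/\delta))$ steps.

If all recorded centers had $U_{\mathbf q(\mathbf x)}(\mathbf x)<(1-\delta)F_k^*$, every cut would retain $\mathcal P'$, contradicting the volume bound. So by (14), the best recorded design has value at least $\theta(1-\delta)F_k^*-Cn^2\delta$. Lemma 13 turns it into a set $S$ with $|S|\le b$ and
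$$F(S)\ge\theta F_k^*-\delta\big(Cn^2+(n+1)\operatorname{Tr}\Sigma\big). \tag{15}$$

Finally, by Cramer's rule, every number of the form $F(S)-\theta F(O)$ is rational with denominator at most $2^L$, for a computable $L$ polynomial in the input length. Choose $\delta$ so that the last term of (15) is less than $2^{-L}$. Then $\log(1/\delta)$ is polynomial, and (15) forces $F(S)\ge\theta F_k^*$. ∎

### 3.1 An Affine Upper Bound

**Proof of Lemma 12:** Write $G=G_{\mathbf q}$, and define
$$D=\Sigma-G=\Sigma(\Sigma+Q^{-1})^{-1}\Sigma,\qquad M=(D+\beta Q^{-1})^{-1}\Sigma,\qquad R=\Sigma-DM=\beta Q^{-1}M.$$
The coefficients are
$$c_0=\operatorname{Tr}(M^\top DM),\qquad c_i=\frac{\|R[i,:]\|^2}{G[i,i]}.$$
They are positive because $D$ is positive definite and $M$ is invertible.

(a) Let $W$ be the $n\times n$ matrix with $W[O,:]=\Sigma[O,O]^{-1}\Sigma[O,:]$ and all other rows zero. Since $\Sigma=D+G$,
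$$F(O)=2\operatorname{Tr}(W^\top\Sigma)-\operatorname{Tr}(W^\top DW)-\operatorname{Tr}(W^\top GW).$$
We bound the two quadratic terms in different ways. Since $D\succeq0$,
$$\operatorname{Tr}(W^\top DW)\ge2\operatorname{Tr}(W^\top DM)-c_0.$$
Next, $W\ge0$ by Lemma 1(b), and $G\ge0$ by Lemma 1(a) applied to the precision matrix $\Lambda+Q$. Dropping the off-diagonal terms gives
$$\operatorname{Tr}(W^\top GW)\ge\sum_{i\in O}G[i,i]\,\|W[i,:]\|^2.$$
Hence
$$F(O)\le c_0+\sum_{i\in O}\Big(2\langle W[i,:],R[i,:]\rangle-G[i,i]\,\|W[i,:]\|^2\Big)\le c_0+\sum_{i\in O}c_i.$$

(b) In the product $y_ic_i$ the factors $G[i,i]$ cancel, so
$$U_{\mathbf q}(\mathbf y/\beta)=\operatorname{Tr}(M^\top DM)+\tfrac1\beta\operatorname{Tr}(R^\top QR)=\operatorname{Tr}\big(\Sigma(D+\beta Q^{-1})^{-1}\Sigma\big).$$
On the other hand, $F(\mathbf q)=\operatorname{Tr}\big(\Sigma(\Sigma+Q^{-1})^{-1}\Sigma\big)$. It therefore suffices to show that
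$$D+\beta Q^{-1}\succeq\theta\,(\Sigma+Q^{-1}). \tag{16}$$
Put $A=Q^{1/2}\Sigma Q^{1/2}$. Then $Q^{1/2}GQ^{1/2}=A(I+A)^{-1}$ and $Q^{1/2}DQ^{1/2}=A^2(I+A)^{-1}$. After conjugation by $Q^{1/2}$, inequality (16) follows by applying the identity
$$\frac{a^2}{1+a}+\beta-\theta(1+a)=\frac{\big(1-(1-\beta/2)(1+a)\big)^2}{1+a}\ \ge\ 0 \tag{17}$$
to each eigenvalue $a$ of $A$.

(c) We have $Q^{1/2}RQ^{1/2}=\beta A\big(A^2(I+A)^{-1}+\beta I\big)^{-1}$, so $R$ is symmetric. By (17) and $\beta/\theta\le2$, it satisfies $0\preceq R\preceq2G$. Thus $\|R[i,:]\|^2\le\|R\|\,R[i,i]$ gives $c_i\le4\operatorname{Tr}\Sigma$. Since $\kappa:=\operatorname{Tr}\Lambda\cdot\operatorname{Tr}\Sigma\ge1$, this proves (c) when $y_i\le1/2$.

By (16) we also have $\|M\|\le\kappa/\theta$, and so $\|R[i,:]\|\le2\kappa/q_i$. Hence $c_i\le4\kappa^2G[i,i]/y_i^2$. By (13), $G[i,i]\le(1-y_i)\operatorname{Tr}\Sigma$. This proves (c) when $y_i\ge1/2$. ∎

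### 3.2 Rounding a Design

**Proof of Lemma 13:** Call a coordinate *fractional* if it lies in $(0,\infty)$. Suppose that $q_i$ and $q_j$ are fractional. We show that one of them can be moved to $0$ or $\infty$, adjusting the other, without changing $d$ or decreasing $F$.

Fix the remaining coordinates and write $(u,v)$ for $(q_i,q_j)$. Let $G_{00},G_{10},G_{01},G_{11}$ be the posterior covariances at the corners of $[0,\infty]^2$, where a subscript $1$ stands for $\infty$. By Cramer's rule,
$$G(u,v)=\frac{z_{00}G_{00}+z_{10}G_{10}\,u+z_{01}G_{01}\,v+z_{11}G_{11}\,uv}{z_{00}+z_{10}\,u+z_{01}\,v+z_{11}\,uv}, \tag{18}$$
where the numbers $z_{rs}$ are principal minors of a positive definite matrix, and hence positive. Both $F$ and $d$ are affine functions of $G$, so they have the same form and are continuous on $[0,\infty]^2$.

By Lemma 1(d), applied to the attractive field with covariance $G_{00}[\overline J,\overline J]$, each $G_{rs}[l,l]$ is supermodular in $(r,s)\in\{0,1\}^2$. At the corners,
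$$F_{rs}=\operatorname{Tr}\Sigma-\sum_lG_{rs}[l,l],\qquad d_{rs}=r+s+|J|+\sum_{l\notin J\cup\{i,j\}}q_l\,G_{rs}[l,l].$$
So $F$ is submodular and $d$ is supermodular on the four corners.

Let $\mathcal C\subseteq[0,\infty]^2$ be the level set of $d$ through the current point. Since $d$ is strictly increasing in each coordinate, $\mathcal C$ meets the boundary in two points, one on each boundary path from $(0,0)$ to $(\infty,\infty)$. We claim that one of these points maximizes $F$ on $\mathcal C$.

Suppose that the maximum is attained at an interior point $(u_0,v_0)$. Then $\nabla F=\mu\nabla d$ there, for some $\mu>0$. Let $L=F-\mu d-c$, with the constant $c$ chosen so that $L(u_0,v_0)=0$. In the form (18), the numerator of $L$ is
$$z_{00}L_{00}+z_{10}L_{10}\,u+z_{01}L_{01}\,v+z_{11}L_{11}\,uv.$$
This polynomial and its gradient vanish at $(u_0,v_0)$, so it equals $\lambda(u-u_0)(v-v_0)$ for some $\lambda$.

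If $\lambda>0$, then $L_{00}$ and $L_{11}$ are positive while $L_{10}$ and $L_{01}$ are negative. This contradicts the submodularity of $L$, so $\lambda\le0$. On $\mathcal C$, monotonicity of $d$ gives $(u-u_0)(v-v_0)\le0$, and hence $L\ge0$. Thus every point of $\mathcal C$ is a maximizer, which proves the claim.

Move to the better boundary point, and repeat until at most one coordinate is fractional. Each move requires solving only equations of degree one. Whenever a modified coordinate remains fractional, we use it in the next pair. Then at every stage all coordinates but one are $0$, $\infty$ or an input value, and the remaining one is determined by the original value of $d$. So all numbers have polynomial length.

If no fractional coordinate remains, output $J$. Otherwise let $i$ be the fractional coordinate, so that $|J|+y_i\le b+\eta$. If $|J|<b$, output $J\cup\{i\}$, which does not decrease $F$. If $|J|=b$, then $y_i\le\eta$, and by (13) the output $J$ loses at most $\eta\operatorname{Tr}\Sigma$. ∎

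### 3.3 Prescribing the Leverages

**Proof of Lemma 14:** Move each $p_i$ by at most $\delta/2$ into the interval $[\delta/2,1-\delta/2]$. Consider
$$\Phi(\mathbf z)=\log\det\big(I+\Sigma\,\mathrm{diag}(e^{\mathbf z})\big)-\langle\mathbf p,\mathbf z\rangle=\log\sum_S\det\Sigma[S,S]\;e^{\langle\mathbf 1_S-\mathbf p,\,\mathbf z\rangle}.$$
The first expression can be evaluated to any required precision in polynomial time, and it gives $\nabla\Phi=\mathbf y(e^{\mathbf z})-\mathbf p$. The second shows that the Hessian is the covariance matrix of a random $0/1$ vector. Hence $\Phi$ is convex, with Hessian at most $nI$. The second expression also shows that $\Phi$ attains its minimum, since $\mathbf p$ is interior to the cube.

At a minimizer we have $\mathbf y=\mathbf p$. By (13), $e^{z_i}=p_i/\big((1-p_i)\sigma\big)$ for some $\sigma\in[1/\Lambda[i,i],\Sigma[i,i]]$. So the minimizer lies in a known box whose side is polynomial in the input length and $\log(1/\delta)$.

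Convex minimization by the ellipsoid method (Grötschel et al., 1988) finds a point $\mathbf z$ of this box whose value is within $\delta^2/(32n)$ of the minimum. The Hessian bound then gives
$$\|\nabla\Phi(\mathbf z)\|^2\le2n\big(\Phi(\mathbf z)-\min\Phi\big)\le\delta^2/16.$$
Choose rationals $q_i$ with $|\log q_i-z_i|\le\delta/(4n^2)$. This changes the gradient by at most $\delta/4$, so the total error in each leverage is at most $\delta$. ∎
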